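\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf A Short Proof of Anytime Validity and Power One for Inhomogeneous Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To monitor streams of adverse events, Lindon and Kallus constructed confidence processes for the cumulative rates of inhomogeneous Poisson processes, and an $e$-process for testing whether two rates agree. They established time-uniform validity, exact growth rates and power one. We give a shorter and more elementary proof of these results. Validity comes from one binomial series and Ville's inequality. A one-line comparison of consecutive minima then shows that the logarithm of their statistic is a Poisson divergence, up to an explicit logarithmic error. This estimate turns validity into the required law of large numbers, and dividing it by $t$ gives the growth rates. The proof uses no likelihoods, mixture integrals, Campbell's theorem, Stirling's formula or external strong law. It also removes the assumption that the intensities are bounded.
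\end{abstract}

\section{Introduction}
An experimenter who watches crash reports arrive from the two arms of an A/B test wants to act when the evidence is sufficient, whatever the time. This calls for guarantees that hold at all times at once, even when the arrival rates fluctuate. \citet{LK}, henceforth LK, obtain such guarantees for inhomogeneous Poisson processes from a single function of an observed count $n$ and a candidate expected count $L$:
\begin{equation}\label{eq:M}
M(n,L)=\frac{\phi^\phi\,(\phi)_n\,e^{L}}{(\phi+L)^{\phi+n}},
\qquad (x)_n=x(x+1)\cdots(x+n-1),\quad (x)_0=1.
\end{equation}
Here $\phi>0$ is a fixed tuning parameter.

Their main result has two halves. The first is \emph{validity}: the confidence processes and the test of equality built from $M$ err with probability at most $\alpha$, uniformly in time (LK theorems 3.2, 4.1 and 5.1, corollaries 3.4 and 4.2). The second is \emph{power}: when the long-run average rates violate the null hypothesis, the statistics grow exponentially at a Kullback--Leibler rate (LK theorems 3.3 and 5.2). We prove both halves for every $\phi>0$ and all locally integrable intensities. We use the form of the guarantees announced in LK's abstract and introduction, with error at most $\alpha$ and eventual exclusion of false rates. Some of their displays assert more, such as error exactly $\alpha$, and appendix \ref{app:literal} shows that those literal readings are false.

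In section \ref{sec:one} we treat one process. The central fact is that, with $D(x\|y)=x\log(x/y)-x+y$,
\begin{equation}\label{eq:intro}
0\leq D(\phi+n\,\|\,\phi+L)-\log M(n,L)\leq\log(1+n/\phi)
\end{equation}
for all $n$ and $L$. Since $D$ is homogeneous of degree one, no asymptotic expansion is left to carry out. In section \ref{sec:two} we pass to two processes, and in section \ref{sec:test} to the test of equality. The two proofs compare as follows.

\begin{center}\small
\begin{tabular}{p{0.19\linewidth}p{0.44\linewidth}p{0.26\linewidth}}
\hline
Step & LK & Here\\
\hline
Martingale & path likelihood ratios, Campbell's theorem, gamma integral, Fubini & binomial series\\
Limit of $N(t)/t$ & time grid, Kolmogorov's strong law and interpolation, for bounded intensity & validity and \eqref{eq:intro}\\
Growth rates & a Stirling expansion for each statistic, with cancellation of $o(t)\log t$ terms & divide \eqref{eq:intro} by $t$\\
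$e$-process & minimization, sequential $p$-value, cited conversion to an $e$-process & $D\geq0$\\
\hline
\end{tabular}
\end{center}

\noindent Both proofs use Ville's inequality. We prove it, together with optional stopping, in lemma \ref{lem:ville}, so the proofs in appendix \ref{app:proofs} rest on no cited result.

\subsection{Related Literature}
Time-uniform bounds from nonnegative martingales originate with \citet{ville}, and their use with mixtures was developed by \citet{robbins}. \citet{lai} studies martingales of the form $u(X(t),t)$ for Markov processes, and \citet{howard} give a gamma--Poisson mixture boundary. The terms of our binomial series are the negative binomial probabilities of \citet{gy}, which are also the transition probabilities of the P\'olya process \citep{lundberg}.

The closest earlier argument is that of \citet{ktt} for coin tossing. They use Stirling's formula to write a beta-binomial martingale in terms of a divergence of shifted counts, and deduce both a strong law and a growth rate. We follow that plan. Deriving a strong law from the boundedness of a martingale is standard in game-theoretic probability \citep{sv}; see \citet{ar} for a recent instance. \citet{csmg} express conjugate mixtures in exponential families as a divergence minus an information gain, and estimate the latter by Laplace's method. The bound in \eqref{eq:intro} amounts to a weak form of Stirling's estimate and is not new as an inequality for the gamma function. Our contribution is to obtain it in one line from the minimum of $M(n,\cdot)$, and to reduce the whole power analysis to it.

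Textbook devices can also shorten LK's proof: the Poisson generating function can replace Campbell's theorem, and a time change reduces their strong law to the homogeneous case. That route still needs the mixture integral, the classical strong law and Stirling's formula. Against it, our saving is modest for validity and lies mainly in the power half.

The conference version \citep{LK25} is phrased for counting processes. Our theorem numbers and comparison refer to the arXiv version, and we have not compared with the full conference text. Appendix \ref{app:counting} extends our argument to counting processes with continuous compensators.

\section{Inhomogeneous Poisson Processes}\label{sec:setup}
Let $\lambda:\Rp\to\Rp$ be locally integrable and let $\Lambda(t)=\int_0^t\lambda(s)\,ds$. We write $N\sim\mathcal P(\lambda)$ when $N(t)$ counts the points in $[0,t]$ of a Poisson process with intensity $\lambda$. Thus $N(0)=0$, the paths are right-continuous and nondecreasing, and for $s<t$ the increment $N(t)-N(s)$ is Poisson with mean $\Lambda(t)-\Lambda(s)$ and independent of the history $\F_s$. For two independent processes, $\F_s$ is their joint history. Subscripts and superscripts on $\lambda$ carry over to $\Lambda$. Throughout, $\alpha\in(0,1)$.

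For a nonnegative process $X$ put $X(\infty)=\liminf_{t\to\infty}X(t)$. A nonnegative adapted process $E$ is an \emph{$e$-process} if $\EE[E(\tau)]\leq1$ for every stopping time $\tau$ and every distribution in the null hypothesis.

The Kullback--Leibler divergence between Poisson distributions with means $x,y>0$ is
\[
D(x\|y)=x\log\frac xy-x+y=x\,\psi(y/x),\qquad \psi(u)=u-1-\log u .
\]
The function $\psi$ is convex, decreases strictly to $0$ on $(0,1]$, and increases strictly to $\infty$ on $[1,\infty)$. Hence $D(x\|y)\geq0$, with equality only when $x=y$, and
\[
D(x\|y)/t=D(x/t\,\|\,y/t)\qquad(t>0).
\]
Set $D(0\|y)=y$ for $y\geq0$ and $D(x\|0)=\infty$ for $x>0$. Then $D:\Rp^2\to[0,\infty]$ is continuous except at the origin.

\section{Confidence Processes for One Intensity Measure}\label{sec:one}
For a candidate cumulative rate $\Lambda_0$, let $M^{\Lambda_0}(t)=M(N(t),\Lambda_0(t))$. This is LK's mixture statistic, because Euler's integral gives
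\[
\int_0^\infty z^ne^{-(z-1)L}\,\frac{\phi^\phi z^{\phi-1}e^{-\phi z}}{\Gamma(\phi)}\,dz
=\frac{\phi^\phi e^L\,\Gamma(\phi+n)}{\Gamma(\phi)(\phi+L)^{\phi+n}}=M(n,L).
\]
The proofs use only the closed form \eqref{eq:M}.

\begin{theorem}[LK theorem 3.2]\label{thm:mart}
If $N\sim\mathcal P(\lambda)$, then $M^\Lambda$ is a positive martingale with $M^\Lambda(0)=1$, and
\[
\PP\Big[\sup_{t\geq0}M^\Lambda(t)\geq\alpha^{-1}\Big]\leq\alpha .
\]
\end{theorem}

The next statement involves no probability. It is the only estimate needed for power.

\begin{theorem}\label{thm:key}
Let $r_n=-\log M(n,n)$. For every integer $n\geq0$ and every $L\geq0$,
\begin{equation}\label{eq:key}
\log M(n,L)=D(\phi+n\,\|\,\phi+L)-r_n,\qquad 0\leq r_n\leq\log(1+n/\phi).
\end{equation}
\end{theorem}

We apply \eqref{eq:key} twice. At the true value $L=\Lambda(t)$, the left side stays bounded above by theorem \ref{thm:mart}, which forces $N(t)$ to track $\Lambda(t)$. At a candidate value $L=\Lambda_0(t)$, it then gives the growth rate.

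\begin{theorem}[LK theorem 3.3, without boundedness]\label{thm:growth}
Let $N\sim\mathcal P(\lambda)$ with $\Lambda(t)/t\to\bar\lambda\in\Rp$. Then $N(t)/t\to\bar\lambda$ almost surely. If also $\Lambda_0(t)/t\to\bar\lambda_0\in\Rp$ and $(\bar\lambda,\bar\lambda_0)\neq(0,0)$, then
\[
\frac{\log M^{\Lambda_0}(t)}{t}\overset{a.s.}{\longrightarrow}
D(\bar\lambda\|\bar\lambda_0)=\bar\lambda\log\frac{\bar\lambda}{\bar\lambda_0}-(\bar\lambda-\bar\lambda_0).
\]
\end{theorem}

In the excluded case the formula is undefined, and the average rates do not determine the limit (appendix \ref{app:literal}). Inverting the test gives LK's confidence process.

\begin{corollary}[LK corollary 3.4]\label{cor:one}
The set $C^\alpha(t)=\{L\geq0:M(N(t),L)\leq\alpha^{-1}\}$ is a compact interval containing $N(t)$. If $N\sim\mathcal P(\lambda)$, then
\[
\PP[\Lambda(t)\in C^\alpha(t)\ \text{for all }t>0]\geq1-\alpha .
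\]
If $\Lambda(t)/t$ and $\Lambda_0(t)/t$ have different finite limits, then almost surely $\Lambda_0(t)\notin C^\alpha(t)$ for all large $t$.
\end{corollary}

\section{Confidence Processes for Two Intensity Measures}\label{sec:two}
In this section and the next, $N^A\sim\mathcal P(\lambda^A)$ and $N^B\sim\mathcal P(\lambda^B)$ are independent.

\begin{theorem}[LK theorem 4.1]\label{thm:joint}
The process $X(t)=M(N^A(t),\Lambda^A(t))\,M(N^B(t),\Lambda^B(t))$ is a positive martingale with $X(0)=1$.
\end{theorem}

\begin{corollary}[LK corollary 4.2]\label{cor:two}
The sets
\[
C^\alpha_2(t)=\{(L^A,L^B)\in\Rp^2: M(N^A(t),L^A)\,M(N^B(t),L^B)\leq\alpha^{-1}\}
\]
are compact and convex, and
\[
\PP[(\Lambda^A(t),\Lambda^B(t))\in C_2^\alpha(t)\ \text{for all }t>0]\geq1-\alpha .
\]
\end{corollary}

Linear images of $C_2^\alpha(t)$ therefore give intervals for $\Lambda^A(t)$, $\Lambda^B(t)$ and their difference, all valid on the same event.

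\section{An $e$-process for Testing Equality}\label{sec:test}
LK test the hypothesis $\lambda^A=\lambda^B$ with
\[
E(t)=M(N^A(t),\hat\Lambda(t))\,M(N^B(t),\hat\Lambda(t)),\qquad
\hat\Lambda(t)=\tfrac12\big(N^A(t)+N^B(t)\big).
\]
As they observe, this minimizes the product over the null, as in universal inference \citep{wrb}. That observation already proves validity, since it places $E$ below a martingale.

\begin{theorem}[LK theorem 5.1]\label{thm:e}
We have $E(t)=\min_{L\geq0}M(N^A(t),L)\,M(N^B(t),L)$. Under $\lambda^A=\lambda^B$, the process $E$ is an $e$-process and $\PP[\sup_tE(t)\geq\alpha^{-1}]\leq\alpha$.
\end{theorem}

Thus $C_2^\alpha(t)$ misses the diagonal exactly when $E(t)>\alpha^{-1}$, and $\min\{1,1/E(t)\}$ is a sequential $p$-value. To state the growth rate, define on $\Rp^2$
\[
J(x,y)=D\Big(x\,\Big\|\,\frac{x+y}2\Big)+D\Big(y\,\Big\|\,\frac{x+y}2\Big)
=x\log x+y\log y-(x+y)\log\frac{x+y}2,
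\]
with $0\log0=0$. The first expression shows that $J$ is homogeneous of degree one and positive when $x\neq y$. The second shows that it is continuous on all of $\Rp^2$.

\begin{theorem}[LK theorem 5.2, without boundedness]\label{thm:egrowth}
If $\Lambda^A(t)/t\to\bar\lambda^A\in\Rp$ and $\Lambda^B(t)/t\to\bar\lambda^B\in\Rp$, then
\[
\frac{\log E(t)}t\overset{a.s.}{\longrightarrow}J(\bar\lambda^A,\bar\lambda^B)
=\bar\lambda^A\log\frac{2\bar\lambda^A}{\bar\lambda^A+\bar\lambda^B}
+\bar\lambda^B\log\frac{2\bar\lambda^B}{\bar\lambda^A+\bar\lambda^B},
\]
where a term with coefficient zero is zero. In particular, if $\bar\lambda^A\neq\bar\lambda^B$, then $E(t)\to\infty$ almost surely and the test has power one.
\end{theorem}

\subsection{Comparison to the Beta-Binomial Test}
The test of \citet{LM}, with prior parameters $\beta,\gamma>0$, uses
\[
\tilde E(t)=2^{a+b}\,\frac{(\beta)_a(\gamma)_b}{(\beta+\gamma)_{a+b}},\qquad a=N^A(t),\quad b=N^B(t).
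\]
LK find by a further Stirling expansion that it grows at the same rate as $E$ (their theorem 5.3). Theorem \ref{thm:key} gives this too, and compares the two statistics at every time.

\begin{theorem}\label{thm:compare}
Under the hypotheses of theorem \ref{thm:egrowth}, $t^{-1}\log\tilde E(t)\to J(\bar\lambda^A,\bar\lambda^B)$ almost surely. If $\beta=\gamma=\phi$, then on every path and at every time
\[
E(t)\leq\tilde E(t)\leq\big(1+\hat\Lambda(t)/\phi\big)\,E(t).
\]
\end{theorem}

With matched parameters, the beta-binomial test therefore never rejects later than the test based on $E$. This agrees with the general observation that universal inference can often be improved \citep{lrr}. The benefit of $E$, as LK stress, is that it comes with the confidence process $C_2^\alpha$.

\section{Conclusion}
The guarantees of Lindon and Kallus follow from two elementary properties of $M$. Its mean is unchanged by a Poisson increment, and its logarithm is a homogeneous divergence up to a logarithmic error. The first property gives validity. The two together give the law of large numbers, the growth rates and power one, with no bound on the intensities.

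\appendix
\section{Proofs}\label{app:proofs}

\subsection{A useful lemma}
The following lemma and its proof are classical.

\begin{lemma}[Optional stopping and Ville's inequality]\label{lem:ville}
Let $Y$ be a nonnegative supermartingale with right-continuous paths and $Y(0)=1$. Then $\EE[Y(\tau)]\leq1$ for every stopping time $\tau$, and $\PP[\sup_tY(t)\geq\alpha^{-1}]\leq\alpha$.
\end{lemma}

\begin{proof}
We use only that $\{\tau<t\}\in\F_t$ for all $t$. For $\tau_j=\min\{j,(\lfloor j\tau\rfloor+1)/j\}$,
\[
Y(\tau_j)=1+\sum_{0\leq k<j^2}\mathbf 1\{\tau\geq k/j\}\big[Y((k+1)/j)-Y(k/j)\big],
\]
and each summand has mean at most zero. Since $Y(\tau)\leq\liminf_jY(\tau_j)$, Fatou's lemma gives $\EE[Y(\tau)]\leq1$.

Now let $0<c<\alpha^{-1}$ and $\tau=\inf\{t:Y(t)>c\}$. By right-continuity, $\{\tau<t\}$ is the union of the events $\{Y(q)>c\}$ over rational $q\in[0,t)$, and $Y(\tau)\geq c$ when $\tau<\infty$. Hence $\PP[\sup_tY(t)\geq\alpha^{-1}]\leq\PP[\tau<\infty]\leq1/c$. Let $c\uparrow\alpha^{-1}$.
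\end{proof}

\subsection{Proofs for section \ref{sec:one}}

\subsubsection{Proof of Theorem \ref{thm:mart}}
Let $K$ be Poisson with mean $h\geq0$, and put $p=h/(\phi+L+h)<1$. By \eqref{eq:M} and the binomial series,
\begin{equation}\label{eq:mean}
\frac{\EE[M(n+K,L+h)]}{M(n,L)}=(1-p)^{\phi+n}\sum_{k\geq0}\frac{(\phi+n)_k}{k!}\,p^k=1 .
\end{equation}
For $s<t$, condition on $\F_s$ and take $n=N(s)$, $L=\Lambda(s)$, $K=N(t)-N(s)$ and $h=\Lambda(t)-\Lambda(s)$. This gives $\EE[M^\Lambda(t)\mid\F_s]=M^\Lambda(s)$. The paths are right-continuous and $M(0,0)=1$, so lemma \ref{lem:ville} applies. \qed

\subsubsection{Proof of Theorem \ref{thm:key}}
Write $c_n=M(n,n)$. Directly from \eqref{eq:M},
\[
M(n,L)=c_n\,e^{D(\phi+n\|\phi+L)},\qquad M(n+1,L)=\frac{\phi+n}{\phi+L}\,M(n,L).
\]
The first identity is the equality in \eqref{eq:key}, and it shows that $c_n=\min_LM(n,L)$. The second, at $L=n$ and at $L=n+1$, then gives
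\[
c_{n+1}\ \leq\ M(n+1,n)\ =\ c_n\ \leq\ M(n,n+1)\ =\ \frac{\phi+n+1}{\phi+n}\,c_{n+1}.
\]
So $c_n$ is nonincreasing and $(\phi+n)c_n$ is nondecreasing. As $c_0=1$, we get $\phi/(\phi+n)\leq c_n\leq1$. \qed

\subsubsection{Proof of Theorem \ref{thm:growth}}
Letting $\alpha\downarrow0$ in theorem \ref{thm:mart} shows that $S=\sup_t\log M^\Lambda(t)$ is almost surely finite. Fix such a path and write $x=\phi+N(t)$ and $y=\phi+\Lambda(t)$. By \eqref{eq:key},
\begin{equation}\label{eq:slln}
\psi(y/x)\leq\frac{S+\log(x/\phi)}{x}.
\end{equation}
If $x\to\infty$, the right side tends to zero, so $y/x\to1$. Otherwise $x$ is bounded, and then \eqref{eq:slln} bounds $y$, so $\bar\lambda=0$. In both cases $N(t)/t\to\bar\lambda$.

In particular $r_{N(t)}=O(\log t)$. By \eqref{eq:key} and the homogeneity and continuity of $D$,
\[
\frac{\log M^{\Lambda_0}(t)}t
=D\Big(\frac{\phi+N(t)}t\,\Big\|\,\frac{\phi+\Lambda_0(t)}t\Big)-\frac{r_{N(t)}}t
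\longrightarrow D(\bar\lambda\|\bar\lambda_0),
\]
as claimed. \qed

\subsubsection{Proof of Corollary \ref{cor:one}}
By \eqref{eq:key}, $\log M(n,\cdot)$ is continuous and convex, is at most $0$ at $n$, and tends to $\infty$. This gives the shape of $C^\alpha(t)$. Coverage is theorem \ref{thm:mart}. If $\bar\lambda\neq\bar\lambda_0$, then $D(\bar\lambda\|\bar\lambda_0)>0$, so $M^{\Lambda_0}(t)\to\infty$ almost surely by theorem \ref{thm:growth}. \qed

\subsection{Proofs for section \ref{sec:two}}

\subsubsection{Proof of Theorem \ref{thm:joint} and Corollary \ref{cor:two}}
Given $\F_s$, the increments of $N^A$ and $N^B$ over $(s,t]$ are independent Poisson variables. So $\EE[X(t)\mid\F_s]$ factors, and \eqref{eq:mean} applied to each factor shows that it equals $X(s)$. Lemma \ref{lem:ville} gives coverage. By \eqref{eq:key}, the logarithm of the product defining $C_2^\alpha(t)$ is continuous and convex in $(L^A,L^B)$ and tends to $\infty$ at infinity. Its sublevel sets are therefore compact and convex. \qed

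\subsection{Proofs for section \ref{sec:test}}
Write $a=N^A(t)$, $b=N^B(t)$ and $m=(a+b)/2$.

\subsubsection{Proof of Theorem \ref{thm:e}}
By \eqref{eq:M}, for every $L\geq0$,
\[
M(a,L)\,M(b,L)=E(t)\,e^{2D(\phi+m\|\phi+L)}\geq E(t),
\]
with equality at $L=m$. Under the null, take $L=\Lambda^A(t)=\Lambda^B(t)$ to get $E(t)\leq X(t)$ for all $t$. Now apply lemma \ref{lem:ville} to $X$. \qed

\subsubsection{Proof of Theorem \ref{thm:egrowth}}
Adding two instances of \eqref{eq:key} gives
\begin{equation}\label{eq:E}
\log E(t)=J(\phi+a,\phi+b)-r_a-r_b .
\end{equation}
By theorem \ref{thm:growth}, almost surely $(a/t,b/t)\to(\bar\lambda^A,\bar\lambda^B)$, and so $r_a+r_b=O(\log t)$. Divide \eqref{eq:E} by $t$ and use the homogeneity and continuity of $J$. \qed

\medskip
This completes the proof of the main result. Nothing below is needed for it.

\subsubsection{Proof of Theorem \ref{thm:compare}}
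Write $r_n(\phi)$ to show the parameter. Its definition reads
\[
\log(\phi)_n=(\phi+n)\log(\phi+n)-\phi\log\phi-n-r_n(\phi).
\]
Substituting this for the three rising factorials in $\tilde E$ gives
\[
\log\tilde E(t)=J(\beta+a,\gamma+b)-J(\beta,\gamma)-r_a(\beta)-r_b(\gamma)+r_{a+b}(\beta+\gamma).
\]
Division by $t$ gives the limit as before. If $\beta=\gamma=\phi$, subtracting \eqref{eq:E} leaves $\log(\tilde E(t)/E(t))=r_{a+b}(2\phi)$, which lies in $[0,\log(1+m/\phi)]$ by \eqref{eq:key}. \qed

\section{The Form of the Guarantees}\label{app:literal}
Our statements differ from the literal text of LK in four places. In each, the literal version cannot hold.

\paragraph{Exact error probabilities.}
LK theorem 3.2 and corollaries 3.4 and 4.2 print $=\alpha$ or $=1-\alpha$, whereas their abstract has an inequality. Zero intensities contradict all three equalities, since the martingales are then identically $1$. For one process, equality in fact never holds. The cause is overshoot, a familiar source of slack in Ville's inequality \citep[see][]{exact}.

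\begin{proposition}
For every $\lambda$, if $N\sim\mathcal P(\lambda)$ then $\PP[\exists t:M^\Lambda(t)\geq\alpha^{-1}]<\alpha$.
\end{proposition}

\begin{proof}
We may assume $\Lambda\not\equiv0$. Let $\tau=\inf\{t:M^\Lambda(t)\geq\alpha^{-1}\}$, so that $M^\Lambda(\tau)\geq\alpha^{-1}$ when $\tau<\infty$. Since $\EE[M^\Lambda(\tau)]\leq1$, it suffices to show that $\tau<\infty$ and $M^\Lambda(\tau)>\alpha^{-1}$ with positive probability.

Choose $s$ with $0<\Lambda(s)<\min\{1,\log\alpha^{-1}\}$. As $M(n,\Lambda(s))\to\infty$ with $n$, we have $\PP[\tau\leq s]>0$. On $[0,s]$ the process is at most $e^{\Lambda(s)}<\alpha^{-1}$ before the first arrival. Afterwards it is nonincreasing between arrivals, because $M(n,\cdot)$ decreases on $[0,n]$. So on $\{\tau\leq s\}$ the time $\tau$ is an arrival.

Only countably many $L$ satisfy $M(n,L)=\alpha^{-1}$ for some $n$. Each level set $\{t:\Lambda(t)=L\}$ has intensity measure zero, so almost surely none of these countably many sets contains an arrival. Hence $M^\Lambda(\tau)>\alpha^{-1}$ almost surely on $\{\tau\leq s\}$.
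\end{proof}

\paragraph{Exclusion at all times.}
LK corollary 3.4 prints exclusion of a false $\Lambda_0$ for all $t>0$, whereas their introduction claims eventual exclusion. The former fails because $M^{\Lambda_0}(t)\to1<\alpha^{-1}$ as $t\downarrow0$.

\paragraph{The definition of an $e$-process.}
LK's introduction writes $\EE[E(\tau)]=1$ in place of the usual $\leq1$. Take $\lambda^A=\lambda^B\equiv1$ and let $\tau$ be the first arrival in either arm. Then $E(\tau)=e\,(1+1/(2\phi))^{-(2\phi+1)}<1$ almost surely.

\paragraph{Two zero averages.}
When $\bar\lambda=\bar\lambda_0=0$, no value can be assigned to the limit in theorem \ref{thm:growth}. Take $\lambda_0\equiv0$. If $\lambda\equiv0$, the limit is $0$. If $\lambda(t)=1/\log(e+t)$, then \eqref{eq:slln} gives $N(t)\sim\Lambda(t)\sim t/\log t$. By \eqref{eq:key}, $\log M^{\Lambda_0}(t)\sim N(t)\log N(t)\sim t$, and the limit is $1$.

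\section{General Counting Processes}\label{app:counting}
In appendix \ref{app:proofs} the Poisson assumption serves only to show that $M^\Lambda$ and $X$ are martingales, and the later steps need only supermartingales. Let $N$ be a nonexplosive counting process with unit jumps and continuous compensator $\Lambda$, in a filtration satisfying the usual conditions. We use two standard facts \citep{protter}. The integral of an adapted process with left-continuous paths and right limits against a local martingale is a local martingale. A nonnegative local martingale started at $1$ is a supermartingale.

From \eqref{eq:M}, $\partial_LM(n,L)=M(n,L)-M(n+1,L)$. Adding the changes at and between arrivals gives
\[
M^\Lambda(t)=1+\int_0^t\big[M(N(s-)+1,\Lambda(s))-M(N(s-),\Lambda(s))\big]\,d(N-\Lambda)(s).
\]
So $M^\Lambda$ is a positive local martingale, and hence a supermartingale. Let $U$ and $V$ be these local martingales for two counting processes in the same filtration with no common jumps. Then $d(UV)=U_-\,dV+V_-\,dU$, so $X=UV$ is a supermartingale too. The results of sections \ref{sec:one}--\ref{sec:test} therefore hold in this setting, with ``supermartingale'' in place of ``martingale'' and with the hypotheses on the compensators assumed almost surely.

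\end{document}
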